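# The Exact Cost in Anomalies of Making Strong Monotonic Learners Set-Driven

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain showed that a strong monotonic learner of r.e. languages can be replaced by a set-driven learner, provided that the new learner need not be total. We determine how far this extends to learners whose final grammar may have up to $a$ anomalies. In the worst case, a non-total set-driven learner needs exactly $2a$ anomalies if it must converge to one grammar, and exactly $a+\lceil (2a-v)/(2v-1)\rceil$ anomalies if it may vacillate among $v\ge 2$ grammars. Both bounds come from an exact result for learners whose conjectures contain boundedly many elements outside the target. If the set-driven learner must be total, then no fixed number of anomalies suffices, even for $a=0$ and with finite vacillation. If it must remain strong monotonic, then the replacement can fail for $a=1$, even with finitely many anomalies and finitely many final grammars.

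## 1 Introduction

In Gold's model of language learning [Gol67], a machine reads a listing of a language and has to settle on a grammar for it. The machine is *strong monotonic* if the languages it conjectures never lose an element [Jan90]. It is *set-driven* if each conjecture is determined by the set of data read so far [WC80, OSW82].

Answering a question of Kinber and Stephan [KS95], Jain [Jai97] proved that every strong monotonic learner can be simulated by a set-driven one. His set-driven machine may be undefined on finitely many initial segments of a text, and he showed that a total machine does not always exist. Later work considers machines that are defined throughout every text for a target language. In that setting Kötzing and Schirneck [KS16] determined how strong monotonicity interacts with several restrictions on memory, and Doskoč and Kötzing [DK20] extended this to monotonic learners. These comparisons concern exact identification. Lange, Grieser and Zeugmann [LGZ05] studied set-driven learning with anomalies for indexed families of recursive languages.

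Jain's simulation rests on the fact that every conjecture of an exact strong monotonic learner is a subset of the target. This is no longer true when the final grammar may have $a>0$ anomalies, as in [CL82]. We show that the simulation then has a price, and we compute it. Suppose the set-driven machine may be non-total and may vacillate in the limit among $v$ grammars [Cas99]. The least number of anomalies with which it can always replace a strong monotonic learner with $a$ anomalies is

$$2a\quad\text{if } v=1,\qquad\qquad a+\left\lceil\frac{2a-v}{2v-1}\right\rceil\quad\text{if } v\ge 2 .$$

For large $a$ and $v=1,2,3,4,\ldots$, the anomalies are thus multiplied by about $2,\frac53,\frac75,\frac97,\ldots$. The loss disappears exactly when $v\ge 2a$. This contrasts with unrestricted learners, for which additional grammars cannot make up for one anomaly, and anomalies cannot make up for one grammar [Cas99].

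We obtain the formula from a result about all learners whose conjectures contain at most $c$ elements outside the target (Theorems 11 and 15). The lower bound uses Ramsey's theorem to extract a colouring of an interval of integers from a set-driven machine. The upper bound turns a periodic colouring into a machine.

Two further examples close off other ways of strengthening Jain's simulation. Already for exact strong monotonic learners, the number of sets along a text on which the simulating machine diverges cannot be bounded, even if that machine is allowed a fixed number of anomalies and finite vacillation (Theorem 8). With a single anomaly, the simulating machine cannot always be kept strong monotonic (Theorem 19).

Section 2 contains the definitions and tools, and Section 3 the results.

## 2 Preliminaries

For recursion theory we follow [Rog67]. $N$ is the set of natural numbers, and $W_p$ is the r.e. set with grammar $p$ in a fixed acceptable numbering. For a computable pairing function $\langle\cdot,\cdot\rangle$, the $i$-th *column* is $C_i=\{\langle i,x\rangle\mid x\in N\}$. Every finite set has a *canonical grammar*, computable from a list of its elements and independent of their order.

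We write $X=^aY$ if the symmetric difference $X\,\Delta\,Y$ has at most $a$ elements. Here and below, "at most $*$" means "finitely many".

Fix, uniformly in $p$, an effective enumeration of $W_p$ without repetitions. If $\mathrm{card}(W_p)\ge j$, then $W_p[j]$ is the set of the first $j$ elements in this enumeration. Otherwise $W_p[j]$ is undefined.

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose content, the set of numbers occurring in it, is $L$. $T[n]$ consists of the first $n$ entries of $T$. SEQ is the set of finite sequences over $N\cup\{\#\}$, effectively ordered in type $\omega$. We write $|\sigma|$ for the length of $\sigma$, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. A *machine* is a partial recursive map from SEQ to $N$, and $\mathbf M_0,\mathbf M_1,\ldots$ is an effective list of all machines.

In the next four definitions, $a,b,c,v\in N\cup\{*\}$ and $v\neq0$.

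**Definition 1** [Gol67, CL82, Cas99] $\mathbf M$ $\mathbf{TxtFex}^a_v$-*identifies* $L$ iff, for every text $T$ for $L$, there is a set $G$ of at most $v$ grammars such that

1. $W_g=^aL$ for every $g\in G$, and
2. for all but finitely many $n$, $\mathbf M(T[n])$ is defined and belongs to $G$.

A class is identified iff all its members are. We write $\mathbf{TxtEx}^a$ for $\mathbf{TxtFex}^a_1$.

As in [Jai97], a successful machine may diverge on finitely many initial segments of a text.

**Definition 2** [Jan90] $\mathbf M$ is *strong monotonic* iff $W_{\mathbf M(\sigma)}\subseteq W_{\mathbf M(\tau)}$ whenever $\sigma\subseteq\tau$ and both conjectures are defined. $\mathbf{SMON}^a$ consists of the classes that some strong monotonic machine $\mathbf{TxtEx}^a$-identifies.

**Definition 3** $\mathbf M$ *overshoots $L$ by at most $c$* iff $W_{\mathbf M(\sigma)}-L$ has at most $c$ elements whenever $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\sigma)$ is defined. A class belongs to $\mathbf{OVER}^{a,c}$ iff some machine $\mathbf{TxtEx}^a$-identifies it and overshoots each of its members by at most $c$.

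A sequence with content in $L$ extends to a text for $L$. On that text, a strong monotonic machine's final conjecture contains all earlier ones. Hence

$$\mathbf{SMON}^a\subseteq\mathbf{OVER}^{a,a}.$$

This uses monotonicity only on texts for target languages, so our upper bounds also apply to that weaker form of strong monotonicity.

The machine in Definition 3 can be taken to be total. On input $\sigma$, use the longest initial segment of $\sigma$ on which the given machine halts within $|\sigma|$ steps, and conjecture $\emptyset$ if there is none.

**Definition 4** [OSW82, Jai97] $\mathbf M$ is *set-driven* iff, on any two sequences with the same content, it either diverges on both or gives the same output. $\mathbf{SDNT}^b_v$ consists of the classes that some set-driven machine $\mathbf{TxtFex}^b_v$-identifies. $\mathbf{SDT}^b_v$ is defined in the same way with total set-driven machines.

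Jain's theorems say that $\mathbf{SMON}^0\not\subseteq\mathbf{SDT}^0_1$ and $\mathbf{SMON}^0\subseteq\mathbf{SDNT}^0_1$.

For a finite set $D$, let $\mathbf M(D)$ be the value of $\mathbf M$ on the increasing listing of $D$. If a set-driven $\mathbf M$ $\mathbf{TxtFex}^b_v$-identifies $D$, then $\mathbf M(D)$ is defined and $W_{\mathbf M(D)}=^bD$.

A *stabilizing sequence* for $\mathbf M$ on $L$ is a sequence $\tau$ with content in $L$ such that $\mathbf M(\gamma)=\mathbf M(\tau)$ for every extension $\gamma$ with content in $L$. We use the locking sequence lemma in the following standard form.

**Lemma 5** [BB75] *If a total machine $\mathbf M$ converges on every text for $L$, then it has a stabilizing sequence on $L$.*

Let $\mathbf M$ be total, $D$ finite and $s\in N$. Let $\tau$ be the least sequence with content in $D$ such that $\mathbf M(\gamma)=\mathbf M(\tau)$ for all $\gamma\supseteq\tau$ with $\mathrm{content}(\gamma)\subseteq D$ and $|\gamma|\le s$. Put $\mathrm{guess}(D,s)=\mathbf M(\tau)$. The condition on $\tau$ is decidable and $\#^s$ satisfies it, so guess is total recursive. This construction goes back to Schäfer-Richter [SR84] and Fulk [Ful90].

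**Lemma 6** *Suppose $\mathbf M$ is total and $\mathbf{TxtEx}^a$-identifies $L$, where $a\in N\cup\{*\}$. Then there are a grammar $p_L$ with $W_{p_L}=^aL$, a finite $E\subseteq L$ and an $s_0\in N$ such that $\mathrm{guess}(D,s)=p_L$ for all finite $D$ with $E\subseteq D\subseteq L$ and all $s\ge s_0$.*

PROOF. Let $\tau$ be the least stabilizing sequence for $\mathbf M$ on $L$, and let $p_L=\mathbf M(\tau)$. On a text for $L$ extending $\tau$, the machine converges to $p_L$, so $W_{p_L}=^aL$. For each smaller sequence with content in $L$, choose an extension with content in $L$ on which the output differs. Let $E$ be the union of the contents of $\tau$ and of these finitely many extensions, and let $s_0$ bound their lengths. ∎

Our last tool is the finite Ramsey theorem. It is trivial for $a=0$.

**Lemma 7** [Ram30] *Fix $a,v\in N$ with $v\ge1$. For every $n$ there is a $\rho(n)\ge n$ with the following property. If the $a$-element subsets of a $\rho(n)$-element set are coloured with at most $v$ colours, then some $n$-element subset has all its $a$-element subsets of one colour.*

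## 3 Results

### 3.1 Simulation by total set-driven machines

The constructions in this subsection and the next build on Jain's diagonalization [Jai97, Theorem 9]. Each machine is assigned a column, in which a language is extended for as long as the machine keeps changing its mind.

**Theorem 8** *There is a class $\mathcal L\in\mathbf{SMON}^0$, with $N\in\mathcal L$, that has the following property. Suppose $b\in N$ and a set-driven machine $\mathbf M$ $\mathbf{TxtFex}^b_*$-identifies $\mathcal L$. Then there are an infinite set $C$ and a finite $F\subseteq C$ such that $\mathbf M(D)$ is undefined for every finite $D$ with $F\subseteq D\subseteq C$.*

In particular, for every $d$, such a machine diverges on $d$ different contents along some text for the target $N$.

PROOF. For $u=\langle i,b\rangle$ we enumerate $W_{q_u}\subseteq C_u$ in stages, using a finite set $G$ that is initially empty. At the start of a stage, enumerate a new element of $C_u$, and let $F$ be the set enumerated so far. Dovetail the computations $\mathbf M_i(D)$, for finite $D$ with $F\subseteq D\subseteq C_u$, until one of the following is observed.

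1. Some $\mathbf M_i(D)$ converges to a value outside $G$. Add this value to $G$, enumerate $D$, and begin the next stage.
2. Two computations $\mathbf M_i(D)$ and $\mathbf M_i(D')$ converge to the same value, and $\mathrm{card}(D)>\mathrm{card}(D')+2b$. Halt the procedure.

Let $\mathcal L$ consist of $N$, all the sets $W_{q_u}$, and, for each $u$ whose procedure halts, all finite $D$ with $W_{q_u}\subseteq D\subseteq C_u$.

Consider the following machine. It outputs a fixed grammar for $\emptyset$ on empty content, and a fixed grammar for $N$ if the content meets two columns. If $\emptyset\ne\mathrm{content}(\sigma)\subseteq C_u$, it outputs $q_u$ unless the procedure for $u$ halts within $|\sigma|$ steps. In that case it outputs the canonical grammar for $W_{q_u}\cup\mathrm{content}(\sigma)$. This machine is strong monotonic and $\mathbf{TxtEx}^0$-identifies $\mathcal L$.

Now let $\mathbf M=\mathbf M_i$ and $b$ be as in the statement, and let $u=\langle i,b\rangle$. If there were infinitely many stages, $\mathbf M_i$ would output infinitely many grammars on the text that lists $W_{q_u}$ in order of enumeration. If the procedure halted, one grammar would be correct up to $b$ anomalies for both $D$ and $D'$, which is impossible.

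So some stage never ends. In this stage every defined value $\mathbf M_i(D)$, for $F\subseteq D\subseteq C_u$, belongs to the finite set $G$. Moreover, the sets on which a given value is taken have bounded size. Hence $\mathbf M_i$ diverges on all sufficiently large such $D$. Take $C=C_u$ and enlarge $F$ accordingly. ∎

**Corollary 9** *Let $a,b,v\in N\cup\{*\}$ with $v\ne0$. Then $\mathbf{SMON}^a\subseteq\mathbf{SDT}^b_v$ iff $b=*$.*

PROOF. Theorem 8 rules out $b\in N$. For $b=*$, take a total machine witnessing membership in $\mathbf{OVER}^{*,*}$, and put $\mathbf M'(D)=\mathrm{guess}(D,\mathrm{card}(D))$. Infinite targets are identified by Lemma 6. On a finite target, $\mathbf M'$ conjectures a finite language, and so has only finitely many anomalies. ∎

### 3.2 A lower bound for non-total set-driven machines

In this subsection and the next, $a,b,c,v\in N$ and $v\ge1$. We write $e$ for the integer $b-a$, the number of additional anomalies.

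**Definition 10** The quadruple $(a,b,c,v)$ is *feasible* iff $e\ge0$ and at least one of the following holds:

$$e\ge c,\tag{1}$$

$$2e\ge a+c,\tag{2}$$

$$(v-1)(2e+1)\ge\min(a+c,\;2c-e-1).\tag{3}$$

**Theorem 11** *If $(a,b,c,v)$ is not feasible, then there is a class $\mathcal L\in\mathbf{OVER}^{a,c}-\mathbf{SDNT}^b_v$. If moreover $c\le a$, then $\mathcal L$ can be chosen in $\mathbf{SMON}^a$.*

PROOF. The plan is as follows. Suppose a grammar has so far enumerated the finite set $F$. It might enumerate nothing more, in which case it is acceptable for every set $F\cup X$ with $\mathrm{card}(X)=a$. A set-driven machine must therefore answer on all these sets. By Ramsey's theorem, its answer is independent of $X$ on a large pool of elements. We enumerate one element of the pool and repeat. This produces a sequence of answers, and we stop when an answer recurs at a suitable distance.

We first specify when to stop. In each of three cases we define a number $\kappa$ and say which sequences $g_0,\ldots,g_k$ are *critical*.

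*Case A: $e<0$.* Let $\kappa=0$. A sequence is critical iff $k=0$.

*Case B: $e\ge0$ and $v=1$.* Let $\kappa=a+c$. A sequence is critical iff $k=\kappa$ and all its terms are equal.

*Case C: $e\ge0$ and $v\ge2$.* Let $m=2e+1$ and $\kappa=vm$. A sequence is critical iff $g_j=g_k$ for some $j$ with $m\le k-j\le(v-1)m+1$.

Case C of the next claim is an instance of colouring a line with an interval of forbidden distances, a problem studied by Eggleton, Erdős and Skilton [EES85].

**Claim 12** *Every sequence $g_0,\ldots,g_\kappa$ with at most $v$ distinct terms has a critical initial segment.*

PROOF. Cases A and B are immediate. In Case C, suppose that there is no such segment. Then any two positions whose distance lies in $[m,(v-1)m+1]$ carry different values. For $0\le x<m$, consider the positions

$$x+1+m,\quad x+1+2m,\quad\ldots,\quad x+1+(v-1)m.$$

They are at most $\kappa$ and carry $v-1$ different values. Both $g_x$ and $g_{x+1}$ differ from all these values, so $g_x=g_{x+1}$. It follows that $g_0=g_m$, a contradiction. □

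With $\rho$ as in Lemma 7, put $n_\kappa=2a+b+1$ and $n_k=\rho(n_{k+1})+1$ for $k<\kappa$. Thus $n_k>2a+b$ for every $k\le\kappa$.

For each $i$, the following procedure enumerates a set $W_{p_i}\subseteq C_i$. All choices are made in a fixed effective way, so $p_i$ is computable from $i$. The set $G$ is initially empty, and the procedure begins with stage 0.

**Begin stage $s$**

1. Enumerate a new element of $C_i$. Let $F_0$ be the set enumerated so far. Choose $P_0\subseteq C_i-F_0$ with $\rho(n_0)$ elements.
2. For $k=0,1,\ldots,\kappa$ do the following.

   2.1. Compute $\mathbf M_i(F_k\cup X)$ for every $a$-element set $X\subseteq P_k$.

   2.2. If one of these values lies outside $G$, choose such an $X$, enumerate $X$, and add the value to $G$. If this gives $G$ exactly $v+1$ elements, reset $G$ to $\emptyset$. Whether or not $G$ was reset, go to stage $s+1$.

   2.3. If all the values lie in $G$, choose $g_k\in G$ and $Q_k\subseteq P_k$ with $n_k$ elements such that $\mathbf M_i(F_k\cup X)=g_k$ for every $a$-element set $X\subseteq Q_k$.

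   2.4. If $g_0,\ldots,g_k$ is critical, halt the procedure.

   2.5. Choose $y\in Q_k$ and enumerate it. Let $F_{k+1}=F_k\cup\{y\}$ and $P_{k+1}=Q_k-\{y\}$.

**End stage $s$**

At step 2.3 we have $\mathrm{card}(G)\le v$ and $\mathrm{card}(P_k)=\rho(n_k)$, so Lemma 7 provides $Q_k$. By Claim 12, step 2.5 is never reached with $k=\kappa$. Also, $P_k$ is always disjoint from $F_k$.

There are three possible outcomes, and we define $\mathcal L_i$ according to which occurs.

*Outcome 1: there are infinitely many stages.* Then $\mathcal L_i=\{W_{p_i}\}$.

*Outcome 2: a computation in step 2.1 diverges.* Then $\mathcal L_i$ consists of all $D$ with $W_{p_i}\subseteq D\subseteq C_i$ and $\mathrm{card}(D-W_{p_i})=a$.

*Outcome 3: the procedure halts.* Then $\mathcal L_i$ consists of all nonempty finite $D\subseteq C_i$ with $\mathrm{card}(W_{p_i}-D)\le c$.

Let $\mathcal L=\bigcup_i\mathcal L_i$.

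**Claim 13** *$\mathcal L\in\mathbf{OVER}^{a,c}$. If $c\le a$, then $\mathcal L\in\mathbf{SMON}^a$.*

PROOF. On empty content, $\mathbf M$ outputs the canonical grammar for $\emptyset$. On any other input $\sigma$, let $C_i$ be the column containing the first number in $\sigma$. If the procedure for $i$ does not halt within $|\sigma|$ steps, $\mathbf M$ outputs $p_i$. If it does halt, $\mathbf M$ outputs the canonical grammar for

$$\begin{cases}W_{p_i}\cup\mathrm{content}(\sigma),&\text{if } c\le a;\\ \mathrm{content}(\sigma),&\text{if } c>a.\end{cases}$$

Let $L\in\mathcal L_i$. In every outcome $\mathrm{card}(W_{p_i}-L)\le c$, and every language conjectured on data from $L$ is contained in $W_{p_i}\cup L$. So $\mathbf M$ overshoots $L$ by at most $c$.

In Outcomes 1 and 2, $\mathbf M$ converges to $p_i$, and $W_{p_i}=^aL$. In Outcome 3 it converges to a grammar for $L$ if $c>a$, and to a grammar for $W_{p_i}\cup L=^aL$ if $c\le a$. Finally, for $c\le a$ the languages conjectured along any sequence form an ascending chain. □

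**Claim 14** $\mathcal L\notin\mathbf{SDNT}^b_v$.

PROOF. Assume that $\mathbf M_i$ is set-driven and $\mathbf{TxtFex}^b_v$-identifies $\mathcal L$.

In Outcome 1, let $T$ list $W_{p_i}$ in the order of the construction. Each stage adds to $G$ the value of $\mathbf M_i$ on an initial segment of $T$, and these segments grow strictly longer. Between consecutive resets, $v+1$ different values are added. So $\mathbf M_i$ outputs more than $v$ grammars beyond every point of $T$, a contradiction.

In Outcome 2, $\mathbf M_i$ diverges on a finite set $F_k\cup X\in\mathcal L_i$, again a contradiction.

In Outcome 3, consider the last stage, and let $k$ be the index at which the procedure halts. Thus $W_{p_i}=F_k$. Put

$$H=W_{g_k},\qquad Y_j=F_k-F_j,\qquad h_j=\mathrm{card}(H\cap Y_j)\qquad(j\le k).$$

Then $\mathrm{card}(Y_j)=k-j$ and $Y_j\cup Q_k\subseteq Q_j$. Suppose $g_j=g_k$, and let $X$ be an $a$-element subset of $Y_j\cup Q_k$. By step 2.3, $\mathbf M_i(F_j\cup X)=g_k$. Also $W_{p_i}-(F_j\cup X)=Y_j-X$. The definition of $\mathcal L_i$ therefore gives

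$$\mathrm{card}(Y_j-X)\le c\quad\Longrightarrow\quad H=^bF_j\cup X.\tag{4}$$

Apply (4) with $j=k$ and any $a$-element set $X\subseteq Q_k$. This shows that $\mathrm{card}(H\cap Q_k)\le a+b$, so $Z=Q_k-H$ has at least $a$ elements. Now apply (4) with $j=k$ and $X\subseteq Z$. All $a$ elements of $X$ are missing from $H$, and hence

$$\mathrm{card}(F_k-H)\le e.\tag{5}$$

In Case A this is already a contradiction.

Next we show that

$$g_j=g_k\ \text{ and }\ k-j\le a+c\quad\Longrightarrow\quad\min(h_j,\;2c-h_j)\le e.\tag{6}$$

Choose $B\subseteq Y_j$ with $\min(k-j,c)$ elements, as many of them in $H$ as possible. Then $\mathrm{card}(B\cap H)=\min(h_j,c)$. The set $Y_j-B$ has at most $a$ elements. Add elements of $Z$ to it to obtain an $a$-element set $X$. Since $Y_j-X=B$, (4) applies.

The elements of $B\cap H$ lie in $H$ but not in $F_j\cup X$. The elements of $X-H$ lie in $F_j\cup X$ but not in $H$, and there are $a-(h_j-\min(h_j,c))$ of them. Therefore

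$$b\ \ge\ a-h_j+2\min(h_j,c)\ =\ a+\min(h_j,\;2c-h_j),$$

which proves (6).

In Case B, $k=a+c$ and all the $g_j$ are equal. Since (2) fails, (5) gives $h_0\ge a+c-e\ge e+1$. The numbers $h_j$ decrease to $h_k=0$ in steps of at most one, so $h_j=e+1$ for some $j$. Since (1) fails, $c\ge e+1$, and so also $2c-h_j\ge e+1$. This contradicts (6).

In Case C, let $j$ witness that the sequence is critical, and put $d=k-j$. Since (3) fails,

$$2e+1\ \le\ d\ \le\ (v-1)(2e+1)+1\ \le\ \min(a+c,\;2c-e-1).$$

By (5), $h_j\ge d-e\ge e+1$. Also $2c-h_j\ge2c-d\ge e+1$. This contradicts (6). □

Claims 13 and 14 prove the theorem. ∎

### 3.3 A matching upper bound

**Theorem 15** *If $(a,b,c,v)$ is feasible, then $\mathbf{OVER}^{a,c}\subseteq\mathbf{SDNT}^b_v$.*

PROOF. Jain's machine waits until a conjecture has enumerated all the data. Ours waits until some $W_p[j]$ is close to the data. Since $W_p$ may go on growing afterwards, it then outputs a modified grammar, supplied by the following lemma.

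**Lemma 16** *If $(a,b,c,v)$ is feasible, then there is a total recursive function $f$ with the following properties.*

*(i) For each $p$, the set $\{f(p,j)\mid j\in N\}$ has at most $v$ elements.*

*(ii) If $W_p$ is infinite, then $W_{f(p,j)}=W_p$ for all $j$.*

*(iii) If $D$ is finite, $W_p[j]$ is defined, $W_p[j]=^aD$ and $\mathrm{card}(W_p-D)\le c$, then $W_{f(p,j)}=^bD$.*

PROOF. In each case below, (i) and (ii) are immediate from the definition of $f$. To check (iii), assume its hypotheses and put $n=\mathrm{card}(W_p)$. Then

$$\mathrm{card}(D)\le j+a\qquad\text{and}\qquad j\le n\le j+a+c.\tag{7}$$

Note also that $W_p[h]=^bD$ whenever $h\le n$ and $|h-j|\le e$.

*Case 1: (1) holds.* Let $f(p,j)=p$. At most $a$ elements of $D$ are missing from $W_p$, and at most $c\le e$ elements of $W_p$ lie outside $D$.

*Case 2: (2) holds.* Let $f(p,j)$ be a grammar, computed from $p$ alone, for

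$$\bigcup\{W_p[h]\mid h+e\le\mathrm{card}(W_p)\}.$$

This set is $W_p[h]$ for $h=\max(n-e,0)$. By (7) and (2) we have $j\le n\le j+2e$, so $|h-j|\le e$.

*Case 3: (3) holds.* Let $m=2e+1$. For $r<v$, put

$$I_r=\{tm+x\mid t\in N,\ t\equiv r\ (\mathrm{mod}\ v),\ 0\le x\le e\}.$$

Given $j$, let $\ell=\lfloor j/m\rfloor$ and $r=\ell\bmod v$. Let $f(p,j)$ be a grammar, computed from $p$ and $r$ alone, for

$$\bigcup\{W_p[h]\mid h\in I_r,\ h\le\mathrm{card}(W_p)\}.$$

This set is $W_p[h]$, where $h$ is the largest element of $I_r$ not exceeding $n$. Such an element exists because $\ell m\in I_r$ and $\ell m\le j\le n$. Either $h=\min(n,\ell m+e)$ or $h\ge(\ell+v)m$.

Suppose $h=\min(n,\ell m+e)$. From $\ell m\le j\le\ell m+2e$ and $j\le n$ we get $|h-j|\le e$, as required.

Suppose $h\ge(\ell+v)m$. Then, by (3),

$$h-j\ \ge\ (v-1)m+1\ >\ \min(a+c,\;2c-e-1).$$

By (7), $h-j\le a+c$. Hence $h-j\ge2c-e$. Writing $H=W_p[h]$, we obtain

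$$\mathrm{card}(H\,\Delta\,D)=2\,\mathrm{card}(H-D)+\mathrm{card}(D)-h\ \le\ 2c+(j+a)-h\ \le\ a+e=b.\qquad\square$$

Let $\mathbf M$ be a total machine witnessing $\mathcal L\in\mathbf{OVER}^{a,c}$, and let guess be obtained from $\mathbf M$ as in Section 2.

**Begin $\mathbf M'(\sigma)$**

1. Let $D=\mathrm{content}(\sigma)$.
2. By a dovetailing that depends only on $D$, search for $s\ge\mathrm{card}(D)$ and $j$ such that, for $p=\mathrm{guess}(D,s)$, the set $W_p[j]$ is defined and one of the following holds.

   2.1. $W_p[j]=^aD$.

   2.2. $j>\mathrm{card}(D)+c$.
3. Output $f(p,j)$ for the first pair found.

**End $\mathbf M'(\sigma)$**

By construction $\mathbf M'$ is set-driven. Let $L\in\mathcal L$, and take $p_L$, $E$ and $s_0$ from Lemma 6.

*Case 1: $L$ is finite.* It suffices to consider $D=L$. For large $s$ we have $\mathrm{guess}(D,s)=p_L$, and $j=\mathrm{card}(W_{p_L})$ satisfies 2.1. So the search succeeds. The grammar $p$ that it finds is a conjecture of $\mathbf M$ on data from $L$, whence $\mathrm{card}(W_p-D)\le c$. This excludes 2.2, so 2.1 holds. By Lemma 16(iii), $W_{\mathbf M'(D)}=^bL$.

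*Case 2: $L$ is infinite.* On any text for $L$, the content $D$ eventually contains $E$ and has at least $s_0$ elements. From then on, step 2 considers only $p=p_L$. Since $W_{p_L}$ is infinite, some pair satisfies 2.2, and so the search succeeds. By Lemma 16(i) and (ii), the outputs come from a set of at most $v$ grammars, each enumerating $W_{p_L}=^aL$.

Thus $\mathbf M'$ $\mathbf{TxtFex}^b_v$-identifies $\mathcal L$. ∎

**Corollary 17** *Let $a,b,v\in N$.*

1. *$\mathbf{SMON}^a\subseteq\mathbf{SDNT}^b_1$ iff $b\ge2a$.*
2. *For $v\ge2$, $\mathbf{SMON}^a\subseteq\mathbf{SDNT}^b_v$ iff $b\ge a+\lceil(2a-v)/(2v-1)\rceil$.*

PROOF. By Theorems 11 and 15 and the inclusion $\mathbf{SMON}^a\subseteq\mathbf{OVER}^{a,a}$, we have $\mathbf{SMON}^a\subseteq\mathbf{SDNT}^b_v$ iff $(a,b,a,v)$ is feasible. For $c=a$ and $e\ge0$, conditions (1) and (2) both say that $e\ge a$, and (3) says that $(2v-1)e+v\ge2a$.

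For $v=1$, condition (3) together with $e\ge0$ implies $e\ge a$. This gives part 1. For $v\ge2$, the inequality $e\ge a$ implies (3), and the ceiling in part 2 is nonnegative. This gives part 2. ∎

For example, the least possible $b$ for $a=10$ is as follows.

| $v$ | 1 | 2 | 3 | 4 | 5–6 | 7–19 | $\ge20$ |
|---|---|---|---|---|---|---|---|
| least $b$ | 20 | 16 | 14 | 13 | 12 | 11 | 10 |

Putting $a=0$ in Theorems 11 and 15 gives the price of overgeneralization for exact learners.

**Corollary 18** *Let $b,c,v\in N$ with $v\ge1$. Then $\mathbf{OVER}^{0,c}\subseteq\mathbf{SDNT}^b_1$ iff $b\ge\lceil c/2\rceil$, and $\mathbf{OVER}^{0,c}\subseteq\mathbf{SDNT}^0_v$ iff $v\ge c+1$.*

In particular, the conclusion of Jain's theorem can fail as soon as intermediate conjectures may contain one element outside the target.

### 3.4 Simulation by strong monotonic set-driven machines

The machine constructed in [Jai97, Theorem 12] is itself strong monotonic. Whenever it is defined on $D$, it conjectures the least superset of $D$ that is closed under the conjectures of the original learner, and this set grows with $D$. We show that one anomaly can make it impossible to have both properties. Kötzing and Schirneck [KS16] gave a related separation for exact identification, but against machines that must be defined throughout every text for a target.

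**Theorem 19** *There is a class $\mathcal L\in\mathbf{SMON}^1$ of infinite languages that is not $\mathbf{TxtFex}^*_*$-identified by any machine, total or not, which is both set-driven and strong monotonic.*

PROOF. Fix $i$ and carry out stages $n=0,1,\ldots$. In stage $n$, search for a nonempty finite $D_n\subseteq C_{\langle i,n\rangle}$ and an element $z_n\in C_{\langle i,n\rangle}-D_n$ such that $\mathbf M_i(D_n)$ is defined and $z_n\in W_{\mathbf M_i(D_n)}$. While searching, enumerate the elements of $C_{\langle i,n\rangle}$ one by one into an initially empty set $E_n$. If the search succeeds, add $D_n$ to $E_n$ and end the stage. Put

$$U=\bigcup\{E_n-\{z_n\}\mid\text{stage } n\text{ ends}\}.$$

From $i$ and $n$ we can compute a grammar $r(i,n)$ that enumerates $E_n$ and, if stage $n$ ends, also $U$.

If some stage $n$ begins but never ends, let $L_i=C_{\langle i,n\rangle}$. In this case $W_{r(i,n)}=L_i$. Otherwise let $L_i=U$. In this case $L_i\subseteq W_{r(i,n)}\subseteq L_i\cup\{z_n\}$ for every $n$. Each $L_i$ is infinite. Let $\mathcal L=\{L_i\mid i\in N\}$.

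Consider the machine that conjectures $\emptyset$ until the first number arrives, and thereafter outputs $r(i,n)$, where $C_{\langle i,n\rangle}$ contains that number. It is strong monotonic and $\mathbf{TxtEx}^1$-identifies $\mathcal L$.

Suppose $\mathbf M_i$ is set-driven and strong monotonic, and $\mathbf{TxtFex}^*_*$-identifies $L_i$. If some stage never ended, then $W_{\mathbf M_i(D)}\cap L_i\subseteq D$ for every nonempty finite $D\subseteq L_i$ on which $\mathbf M_i$ is defined. Each of these conjectures would omit infinitely many elements of $L_i$. So all stages end.

On a text for $L_i$, some grammar $g$ with $W_g=^*L_i$ is output infinitely often. Since $D_n\subseteq L_i$, for every $n$ there is a finite $D\supseteq D_n$ with $\mathbf M_i(D)=g$. A listing of $D_n$ extends to a listing of $D$, so $z_n\in W_{\mathbf M_i(D_n)}\subseteq W_g$. But the $z_n$ are distinct and lie outside $L_i$, contradicting $W_g=^*L_i$. ∎

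## 4 Conclusion

For all finite values of the parameters, we have determined when learners with $a$ anomalies that overshoot by at most $c$ can always be replaced by possibly non-total set-driven learners with $b$ anomalies and $v$ final grammars. For strong monotonic learners and a single final grammar, the number of anomalies doubles in the worst case. Jain's theorem, the case $a=0$, is therefore the only finite case without loss. Vacillation reduces the loss gradually and removes it at $2a$ grammars. If the set-driven machine must be total, or must stay strong monotonic when $a\ge1$, then no finite bounds on anomalies and vacillation suffice.

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[Cas99] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.

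[CL82] J. Case and C. Lynes. Machine inductive inference and language identification. In *Proceedings of ICALP 1982*, Lecture Notes in Computer Science 140, pages 107–115. Springer, 1982.

[DK20] V. Doskoč and T. Kötzing. Mapping monotonic restrictions in inductive inference. arXiv:2010.09464, 2020.

[EES85] R. B. Eggleton, P. Erdős, and D. K. Skilton. Colouring the real line. *Journal of Combinatorial Theory, Series B*, 39:86–100, 1985.

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Jai97] S. Jain. Strong monotonic and set-driven inductive inference. *Journal of Experimental and Theoretical Artificial Intelligence*, 9:137–143, 1997.

[Jan90] K. P. Jantke. Monotonic and nonmonotonic inductive inference of functions and patterns. In *Nonmonotonic and Inductive Logic*, Lecture Notes in Computer Science 543, pages 161–177. Springer, 1990.

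[KS95] E. Kinber and F. Stephan. Language learning from texts: Mind changes, limited memory and monotonicity. *Information and Computation*, 123:224–241, 1995.

[KS16] T. Kötzing and M. Schirneck. Towards an atlas of computational learning theory. In *Proceedings of STACS 2016*, LIPIcs 47, pages 47:1–47:13, 2016.

[LGZ05] S. Lange, G. Grieser, and T. Zeugmann. Inductive inference of approximations for recursive concepts. *Theoretical Computer Science*, 348:15–40, 2005.

[OSW82] D. Osherson, M. Stob, and S. Weinstein. Learning strategies. *Information and Control*, 53:32–51, 1982.

[Ram30] F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 30:264–286, 1930.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[SR84] G. Schäfer-Richter. *Über Eingabeabhängigkeit und Komplexität von Inferenzstrategien*. PhD thesis, RWTH Aachen, 1984.

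[WC80] K. Wexler and P. Culicover. *Formal Principles of Language Acquisition*. MIT Press, 1980.
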